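# Three Randomly Timed Snapshots Track Well-Conditioned Linear Dynamics at Any Measurement Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell experiments record populations, and the link between the states of a cell at different times is lost. Jafari et al. (2026) argue that the measurement interval decides whether this link can be restored: matching is easy below a critical gap and NP-hard above it. We show that, for autonomous linear dynamics, this barrier disappears when the measurement times are randomized. The design takes three snapshots, at times $0$, $a$ and $2a+\eta$, where $a$ is random and arbitrarily long and $\eta$ is small. Suppose that the population stays bounded, spanning and separated, and that the noise is below an explicit inverse polynomial in its size, its conditioning and the duration. Then two sorts and linear algebra recover the exact matching and estimate the generator, with high probability over $a$ alone. Neither the population nor the dynamics has to be generic.

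Randomization is necessary. For every fixed schedule of $m$ snapshots with gaps at least $(\pi/2)m\ln m$, in units of the inverse rate bound, the matching can be unidentifiable. Finding any feasible matching under inverse-polynomial noise is then NP-hard, even for rigid rotations. Two snapshots or equal gaps also fail at long intervals, even when randomly timed. The positive result extends to independently sampled cells when the population consists of resolvable types or of independent skewed expression programs.

## 1. Introduction

Learning how a population responds to an intervention is much harder when its members cannot be followed over time. In single-cell perturbation analysis, each measurement returns an unordered collection of states. The transition map and the correspondence between time points must therefore be inferred together (Schiebinger et al., 2019; Bunne et al., 2023).

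The usual remedy is to measure before the cells have moved far. Jafari et al. (2026) turn this advice into a statement about computation. They give a Nyquist-like gap $\Delta$ below which two snapshots can be matched in polynomial time, and they show that matching under an unrestricted linear map is NP-hard. Their goal is a criterion for experimental design, and they recommend measuring within $\Delta$. This leaves a basic question open: can an experiment be tractable when *all* of its gaps are long?

**We show that it can. For every autonomous linear flow whose population does not collapse, three snapshots with a random gap and a small stagger give the exact matching in polynomial time. The gaps may be arbitrarily long, and inverse-polynomial adversarial noise is allowed. Under the same assumptions, every fixed three-snapshot schedule with gaps at least $4/L$ is NP-hard, where $L$ bounds the generator.** In this model, a long interval is a barrier only if the schedule is predictable or too regular.

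The algorithm rests on a change of viewpoint. Two snapshots of $n$ cells define an $n\times n$ matrix whose entries depend on the gap between them, but not on the starting time. Shuffling the cells only shuffles these entries. Two long gaps that differ by $\eta$ therefore show $n^2$ particles on a line at two instants $\eta$ apart. These particles need not be separated, and may even coincide. We prove that, at a random time, matching them by rank still gives their velocities accurately. The velocities determine the generator.

## 2. Related Work

Earlier results fall into three groups: (1) matching under an unknown map, (2) identification from snapshots, and (3) sampling below the Nyquist rate.

**(1) Matching Under an Unknown Map.** Regression with an unknown permutation is NP-hard (Pananjady et al., 2016; Hsu et al., 2017). The hardness proof of Jafari et al. (2026) builds on this and uses a transition matrix of rank one, which no flow produces. Our hard instances are rotations, and they remain hard with several snapshots.

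Known efficient algorithms in high dimension need small displacements or special data. LevSort (Pananjady et al., 2017), the closest algorithm to ours, sorts leverage scores and is exact for noiseless data with distinct scores. When the number of states equals the dimension, all scores equal one. Niu et al. (2026) treat Gaussian clouds under an unknown rotation. Wee et al. (2026) show that a third view helps in a Gaussian matching model with no unknown map. Comparing clouds through their unordered pairwise values is an older idea (Boutin & Kemper, 2004; Mémoli, 2011). We use the time derivative of such values.

**(2) Identification from Snapshots.** Guan et al. (2024) characterize when the marginals of a linear stochastic differential equation determine it. The closest use of random times that we know is Corollary 3.3 of Guan et al. (2026). It shows that three distinct marginals at random times almost surely identify a smooth gradient-flow diffusion within a countable family. That result concerns exact marginals and gives no bound on noise or running time.

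Weak-form estimators are efficient (Wei & Lu, 2026; Nguyen & Malysheva, 2026), but they discretize a time derivative across each gap. Nguyen & Malysheva also exhibit aliasing between equally spaced snapshots. Huynh & van der Schaar (2026) select time points actively in order to reconstruct the path of marginals.

**(3) Sampling Below the Nyquist Rate.** For labelled signals, aliasing can be removed by random sampling (Shapiro & Silverman, 1960), staggered radar pulses (Zrnić & Mahapatra, 1985), or coprime rates (Vaidyanathan & Pal, 2010). Our stagger comes from this literature. Our use of randomness is in the spirit of smoothed analysis (Spielman & Teng, 2004), except that only one scalar is perturbed and the experimenter controls it.

**Challenge.** A stagger is normally exploited by comparing two transition maps. With unpaired data, neither map is available, and each can have $n!$ candidates that fit exactly. To our knowledge, no earlier method resolves this at long gaps in polynomial time, with noise, for worst-case populations in unbounded dimension.

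## 3. Problem Statement

A *system* is a pair $(A,X)$, with a generator $A\in\mathbb R^{d\times d}$ and initial states $X\in\mathbb R^{d\times n}$. The states at time $t$ are the columns $x_i^{(t)}$ of
$$X^{(t)}=e^{tA}X .$$
A *schedule* is a list of times $0=t_0<\dots<t_{m-1}\le T$, and its *gaps* are the differences of consecutive times. A *design* is a probability distribution over schedules. We observe the schedule and the snapshots
$$Y_k=\big(X^{(t_k)}+E_k\big)\Pi_k,\qquad k=0,\dots,m-1. \tag{1}$$
The $\Pi_k$ are unknown permutation matrices, with $\Pi_0=I$. Every column of every $E_k$ has norm at most $\varepsilon$.

The system is fixed before the schedule is drawn. The errors and permutations may be chosen adversarially afterwards. The goal is to recover the *matching* $(\Pi_k)$ and the generator $A$, which determines the response $e^{tA}x$ of a new cell.

We write $\|\cdot\|$ for the Euclidean and operator norms. For $Y$ of full row rank, $Y^+=Y^\top(YY^\top)^{-1}$.

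## 4. Computational Complexity Analysis

We compare random and fixed schedules on one class of systems.

### 4.1. Assumptions

**Bounded rates.** The first assumption sets the time scale.

**Assumption 4.1** (Bounded Generator). *The generator satisfies $\|A\|\le L$, where $L>0$.*

**A population that does not collapse.** The second assumption takes the place of the restricted isometry property (RIP) in Jafari et al. (2026).

**Assumption 4.2** (Conditioning). *There are $\kappa\ge1$ and $s\in(0,1]$ such that, for all $t\in[0,T]$ and $i\ne j$,*
$$\|x_i^{(t)}\|\le1,\qquad \tfrac1nX^{(t)}X^{(t)\top}\succeq\kappa^{-2}I_d,\qquad \|x_i^{(t)}-x_j^{(t)}\|\ge s .$$

A system is *admissible* if both assumptions hold. The bounds $L,\kappa,s$ are known. Every cell of an admissible system moves at speed at most $L$. For comparison, the critical gap of Jafari et al. is $\Delta=\sqrt{(1-\delta)/(2nL^2)}<1/L$, where $\delta$ is the RIP constant.

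**Example 4.3** (Rotations). *If $A$ is skew-symmetric and Assumption 4.2 holds at time zero, then it holds for every $T$. For $X=I_n$, we have $\delta=0$, $\kappa=\sqrt n$ and $s=1$. Here every permutation between two snapshots is fitted exactly by some linear map.*

**Example 4.4** (General generators). *Suppose $\|e^{tA}\|\le K$ for $|t|\le T$. After rescaling the states by $1/K$, the constants $\kappa$ and $1/s$ exceed their initial values by a factor of at most $K^2$. Since one can take $K=e^{LT}$, the loss is polynomial for every generator when $LT=O(\log n)$. Over longer times it can be exponential: $A=\operatorname{diag}(0,-L)$ forces $\kappa\ge e^{LT}$.*

### 4.2. Tracking Beyond the Nyquist Gap

The main result places no upper limit on the gap $\tau$.

**Theorem 4.5** (Random schedule). *Let $\tau>0$ and $\beta\in(0,1)$. Define*
$$T=2\tau+\frac3L,\qquad \eta=\frac{\beta}{L}\left(\frac{s}{320\,\kappa^4nLT}\right)^2,\qquad \varepsilon_\star=\frac{s\,\eta}{2048\,\kappa^5\sqrt n\,T}. \tag{2}$$
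*Fix an admissible system and $\varepsilon\le\varepsilon_\star$. Draw $a$ uniformly from $[\tau,\tau+1/L]$ and measure at times $0,\ a,\ 2a+\eta$. With probability at least $1-\beta$ over $a$, Algorithm 1 has the following guarantees for all errors and permutations in (1).*

- ***Matching.** It returns $\Pi_1$ and $\Pi_2$ exactly.*
- ***Dynamics.** It returns $\widehat W$ and $\widetilde A$ with*
$$\|\widehat W-e^{aA}\|\le4\kappa^2\varepsilon,\qquad \|\widetilde A-A\|\le32\kappa^3\varepsilon/\eta .$$

*The algorithm uses $O(n^2d+n^2\log n)$ arithmetic operations, two matrix exponentials, and one logarithm of a matrix near the identity.*

*Appendix A contains the proof.*

In particular, noiseless data give $A$ exactly. The population may have any symmetries, and $A$ may have repeated eigenvalues or Jordan blocks.

A timing error of size $\theta$ within $[0,T]$ moves each cell by at most $L\theta$, so it can be counted as noise. We may therefore round $a-\tau$ down to a multiple of $\varepsilon_\star/(4L)$ when taking the measurements. The resulting design has at most $\lceil4/\varepsilon_\star\rceil$ schedules and recovers the matching under noise $\varepsilon_\star/2$.

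### 4.3. Fixed Schedules Remain Hard

Call a matching *feasible* if some admissible system produces the data through (1) with that matching. The true matching is always feasible. For $m\ge2$, put
$$D=2^{\binom m2},\qquad \ell_m=\frac\pi2\sum_{j=1}^{m-1}\frac{m-j}{j}\le\frac\pi2\,m\ln m .$$
For three snapshots, $D=8$ and $\ell_3<4$.

**Theorem 4.6** (Fixed schedule). *Fix $m\ge2$. Consider any schedule of $m$ snapshots whose gaps are at least $\ell_m/L$.*

- ***Ambiguity.** There are two admissible systems with skew-symmetric generators and $X=I_{2D}$ that produce the same noiseless data with different matchings.*
- ***Hardness.** Let $n=2d$, $\kappa=2\sqrt d$, $s=1/2$ and $0<\varepsilon\le1/(40(D+2)n)$. Finding a feasible matching is NP-hard, even if the data are promised to come from an admissible system with a skew-symmetric generator. The schedule and $\varepsilon$ may depend on $n$, provided they are rationals computable in time polynomial in $n$.*

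*Appendix B contains the proof.*

When $L\tau\ge4$, this applies to every rational schedule of the form used in Theorem 4.5, at the same noise level. The two theorems are consistent because the hard system is built for one schedule. A fresh draw of $a$ makes that system easy.

The other features of the design are also necessary.

**Proposition 4.7** (Limits of any design). *Consider a design whose gaps are always at least $4/L$, and an estimator with unlimited computation. In each case below, there is an admissible system with a skew-symmetric generator, and a choice of errors and permutations, for which the matching is recovered with probability at most $1/2$.*

1. *Every schedule in the design has equal gaps. This includes all two-snapshot designs. Here $n=3$, $d=2$, $\kappa=\sqrt2$, $s=1$ and $\varepsilon=0$.*
2. *The design has three snapshots and at most $M$ schedules. Here $X=I_n$, $n=16M$ and $\varepsilon=0$.*
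3. *The design has three snapshots in $[0,T]$. Here $X=I_n$, $n=16r^2$ for any integer $r\ge1$, and $\varepsilon\ge4LT/\sqrt n$.*

*Appendix C contains the proof.*

Thus three snapshots is the minimum. With three snapshots, the number of possible schedules must grow with $n$, and the tolerated adversarial noise must shrink polynomially with $n$.

## 5. Staggered Sorting: A Direct Solver for Long Gaps

The solver has no iterations and needs no initialization.

**Cross matrices.** For invertible $W$, we have $(WX)^+=X^+W^{-1}$. Hence
$$\big(X^{(t)}\big)^+X^{(t+h)}=X^+e^{hA}X=:C(h) \tag{3}$$
does not depend on $t$. Without noise, $Y_0^+Y_1$ and $Y_1^+Y_2$ contain the entries of $C(a)$ and $C(a+\eta)$ in unknown orders.

**Transport on a line.** For arrays $u,v$ with $N$ entries, let $\operatorname{ord}(u,v)$ be $u$ rearranged in the order of $v$. That is, rank the positions of $v$ increasingly, breaking ties arbitrarily, and put the $r$th smallest entry of $u$ in the position of rank $r$. This is optimal transport in one dimension.

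At a fixed time, sorting can make errors of order $\eta$, as large as the displacement being measured. At a random time, the error is of order $\eta^{3/2}$.

**Lemma 5.1** (Sorting at a random time). *Let $0<\eta\le1/L$ and $\xi\ge0$. Let $f:[\tau,\tau+1/L+\eta]\to\mathbb R^N$ be $C^2$, with $\|f'\|\le V$ and $\|f''\|\le LV$. There is a function $Z\ge0$ such that, for $a$ uniform on $[\tau,\tau+1/L]$,*
$$\mathbb E\,Z(a)^2\le7NV^2L\eta^3 .$$
*Moreover, whenever $\|u-f(a)\|_\infty\le\xi$ and $\|v-f(a+\eta)\|_\infty\le\xi$,*
$$\|\operatorname{ord}(u,v)-f(a)\|\le3\sqrt N\,\xi+Z(a).$$

The lemma assumes no separation between the coordinates of $f$. Sorting may confuse many of them. However, two smooth curves cannot cross often at high relative speed, and a slow crossing costs little.

**From velocities to matching.** The sorted difference quotient estimates $C'(a+\eta)$, with rows and columns in the orders of $Y_1$ and $Y_2$. Multiplying by $Y_1$ and $Y_2^+$ cancels both unknown orders and estimates $A$. This estimate is accurate enough to predict each cell across the long gaps. Paired regression then removes its bias.

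---

**Algorithm 1** Staggered Sorting

---

1. **Input:** snapshots $Y_0,Y_1,Y_2$ at times $0$, $t_1=a$, $t_2=2a+\eta$.
2. Set $G_1\leftarrow Y_0^+Y_1$ and $G_2\leftarrow Y_1^+Y_2$.
3. Set $R\leftarrow\operatorname{ord}(G_1,G_2)$, sorting all $n^2$ entries together.
4. Set $\widehat A\leftarrow\eta^{-1}\,Y_1(G_2-R)\,Y_2^+$.
5. For $k=1,2$, match each column of $e^{t_k\widehat A}Y_0$ to the nearest column of $Y_k$, and reorder $Y_k$ accordingly.
6. Set $\widehat W\leftarrow Y_1Y_0^+$ and $\widetilde A\leftarrow-\eta^{-1}\log\big(\widehat W\,Y_1Y_2^+\big)$.
7. **Output:** the matching, $\widehat W$ and $\widetilde A$.

---

## 6. Recovery under Destructive Measurements

Sequencing destroys cells, so real snapshots contain different individuals. Theorem 4.5 still applies if each snapshot yields an accurate unordered list of points that follow the flow. We give two such settings, with proofs in Appendix D. Neither requires the noise on individual cells to be small.

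### 6.1. Cell Types with Proliferation and Death

Suppose there are $n$ cell types, and the mean measured state of type $i$ at time $t$ is $x_i^{(t)}$ for an admissible system. Each snapshot contains $N$ independent cells. They are correctly grouped by type, but the groups carry no names. The type frequencies may change arbitrarily over time.

**Corollary 6.1.** *Suppose that, on $[0,T]$, every type has frequency at least $p$ and total variance at most $\sigma^2$. Let $0<\varepsilon\le\varepsilon_\star$ and*
$$N\ge\frac{12n\,(1+\sigma^2/\varepsilon^2)}{p\beta}.$$
*Then Algorithm 1, applied to the group means under the design of Theorem 4.5, satisfies the conclusions of that theorem with probability at least $1-2\beta$.*

### 6.2. Continuous Populations with Unknown Diffusion

Suppose that cells follow $dz_t=(Az_t+b)\,dt+\Sigma\,dB_t$, with $B$ a Brownian motion independent of $z_0$. A measurement $y_t$ is $z_t$ plus independent Gaussian noise. The vector $b$, the matrix $\Sigma$ and the noise covariance are unknown. Assume that
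$$\mathbb E\,(z_0-\mathbb Ez_0)^{\otimes3}=\sum_{i=1}^dx_i^{\otimes3} \tag{4}$$
for an unknown matrix $X=[x_1,\dots,x_d]$. This holds when $z_0$ is an invertible linear mixture of $d$ independent expression programs with nonzero skewness.

**Corollary 6.2.** *Let $T=2\tau+3/L$. Suppose that (4) holds, that $(A,X)$ is admissible, and that $\mathbb E\|y_t-\mathbb Ey_t\|^6\le\mu^6$ on $[0,T]$. For every $\rho\in(0,1)$, three randomly timed snapshots of independent cells, with gaps at least $\tau$, yield $\|\widetilde A-A\|\le\rho L$ with probability at least $0.9$. The sample size and running time are polynomial in $d,\kappa,LT,\mu$ and $1/\rho$.*

## 7. Alternative Views

**Interval-centric view: measure early.** A short gap works for nonlinear transitions and needs only two snapshots. Our results leave that guarantee intact. They show that, for admissible linear flows, its converse fails once a third, randomly timed snapshot is allowed.

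**Signal-processing view: the stagger is a short gap.** One might regard $\eta$ as a short interval in disguise. However, a sufficiently short actual gap permits nearest-neighbor matching for every admissible system. By Theorem 4.6, no fixed stagger does this. By Proposition 4.7, randomness without a stagger fails as well. The design needs both.

## 8. Discussion and Limitations

For well-conditioned linear dynamics, the design criterion is to draw a gap at random and then repeat it with a small offset. Our support for it is theoretical, and we report no experiments.

The polynomials are large. The tolerance $\varepsilon_\star$ has order $\beta s^3\kappa^{-13}n^{-5/2}(LT)^{-3}$, and the timing must be correspondingly precise. Proposition 4.7 shows that some polynomial decay in $n$ is unavoidable, but we have not determined the best exponents.

The states must span the space, so $n\ge d$. Strongly contracting dynamics make $\kappa$ exponential in $LT$, as in Example 4.4. The generator must also be the same during both gaps.

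Some nonlinear systems are covered through a known feature map in which the dynamics are linear (Brunton et al., 2016). An example is the cascade $\dot u=A_1u$, $\dot w=A_2w+P(u)$, with $P$ a polynomial of degree $q$. The features are $w$ and the monomials in $u$ of degree at most $q$. Theorem 4.5 applies when its assumptions hold in those features. General nonlinear dynamics and general continuous populations remain open.

## A. Proof of Theorem 4.5 (Random Schedule)

We first bound the cost of the crossings of one curve. We then prove Lemma 5.1 and apply it to $C(h)$.

### A.1. The cost of crossings

**Lemma A.1.** *Let $g$ be $C^2$ on $J=[p,q]$, and let $0<\eta<q-p$. For $a\in[p,q-\eta]$, put $g^\downarrow(a)=g(a)$ if $g(a)>0\ge g(a+\eta)$, and $g^\downarrow(a)=0$ otherwise. Then*
$$\int_p^{q-\eta}g^\downarrow(a)^2\,da\le\frac{\eta^3}{3}\Big(g'(p)^2+2\int_J|g'g''|\Big).$$

*Proof.* The set $\{g>0\}$ is relatively open in $J$, so it has countably many components. If $g^\downarrow(a)>0$, the component $I$ containing $a$ has a right endpoint $z\in(a,a+\eta]$ with $g(z)=0$.

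For such a component, put $b_I=\sup_I|g'|$. Then $g(a)\le b_I(z-a)$ on $I$. Only $a\ge z-\eta$ contributes to the integral, so the contribution of $I$ is at most $b_I^2\eta^3/3$.

If $p\notin I$, then $g$ vanishes at both endpoints of $I$. By Rolle's theorem, $g'$ vanishes somewhere in $I$. Integrating $(g'^2)'=2g'g''$ from that point gives $b_I^2\le2\int_I|g'g''|$. If $p\in I$, integrating from $p$ gives $b_I^2\le g'(p)^2+2\int_I|g'g''|$. Summing over the disjoint components proves the claim. ∎

### A.2. Proof of Lemma 5.1

For indices $\alpha,\gamma\in[N]$, define
$$g_{\alpha\gamma}=f_\gamma-f_\alpha-2\xi,\qquad Z(a)^2=2\sum_{\alpha,\gamma}g_{\alpha\gamma}^\downarrow(a)^2 .$$

**Every sorting error comes from a crossing.** Write $w=f(a)$, and let $w_{(r)}$ be its $r$th smallest entry. Fix a position $\alpha$, and let $r$ be its rank in $v$. Then $\operatorname{ord}(u,v)_\alpha=u_{(r)}$, and $|u_{(r)}-w_{(r)}|\le\xi$.

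Suppose $w_{(r)}>w_\alpha+2\xi$. Among the $r$ positions of rank at most $r$ in $v$, some $\gamma$ has $w_\gamma\ge w_{(r)}$. Hence $g_{\alpha\gamma}(a)>0$. Since $v_\gamma\le v_\alpha$, we also have $g_{\alpha\gamma}(a+\eta)\le0$. Therefore
$$w_{(r)}-w_\alpha\le2\xi+g^\downarrow_{\alpha\gamma}(a).$$

Suppose instead that $w_{(r)}<w_\alpha-2\xi$. Among the $N-r+1$ positions of rank at least $r$, some $\gamma$ has $w_\gamma\le w_{(r)}$. The same argument gives $w_\alpha-w_{(r)}\le2\xi+g^\downarrow_{\gamma\alpha}(a)$.

In every case,
$$|\operatorname{ord}(u,v)_\alpha-w_\alpha|\le3\xi+\Big(\sum_\gamma \big[g^\downarrow_{\alpha\gamma}(a)^2+g^\downarrow_{\gamma\alpha}(a)^2\big]\Big)^{1/2}.$$
Taking the Euclidean norm over $\alpha$ gives the bound $3\sqrt N\xi+Z(a)$.

**The expected cost.** Every $z\in\mathbb R^N$ satisfies $\sum_{\alpha,\gamma}(z_\gamma-z_\alpha)^2\le2N\|z\|^2$. With the Cauchy–Schwarz inequality, this gives the pointwise bounds
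$$\sum_{\alpha,\gamma}(g'_{\alpha\gamma})^2\le2NV^2,\qquad \sum_{\alpha,\gamma}|g'_{\alpha\gamma}g''_{\alpha\gamma}|\le2NLV^2 .$$
The density of $a$ is $L$, and the domain of $f$ has length at most $2/L$. Lemma A.1 yields
$$\mathbb EZ(a)^2\le\frac{2L\eta^3}{3}\big(2NV^2+8NV^2\big)\le7NV^2L\eta^3 .\qquad∎$$

### A.3. Analysis of Algorithm 1

**Removing the permutations.** Replacing $Y_k$ by $Y_k\Pi_k$ permutes the entries of $G_1$. It replaces $G_2$ and $R$ by $\Pi_1^\top G_2\Pi_2$ and $\Pi_1^\top R\Pi_2$, for a corresponding choice of tie-breaking. Thus $\widehat A$ is unchanged. Lemma 5.1 allows every tie-breaking rule, so we may assume $\Pi_k=I$. Write $X_k=X^{(t_k)}$, so that $Y_k=X_k+E_k$.

**Basic bounds.** For $t,t'\in[0,T]$, Assumption 4.2 gives
$$\|X^{(t)}\|_F\le\sqrt n,\qquad \|(X^{(t)})^+\|\le\frac\kappa{\sqrt n},\qquad \|e^{(t'-t)A}\|=\|X^{(t')}(X^{(t)})^+\|\le\kappa. \tag{5}$$
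From (2), we have $L\eta\le1/8$, $t_2\le T$, $\varepsilon\le s/(16\kappa)$ and $\kappa^3\varepsilon\le1/64$. Since $\|E_k\|\le\sqrt n\,\varepsilon$,
$$\|Y_k\|\le\tfrac32\sqrt n,\qquad \|Y_k^+\|\le2\kappa/\sqrt n. \tag{6}$$

**Noise in the cross matrices.** The relations $Y_kY_k^+=X_kX_k^+=I$ and $(I-Y_k^+Y_k)Y_k^\top=0$ give the standard identity
$$Y_k^+-X_k^+=-Y_k^+E_kX_k^++(I-Y_k^+Y_k)E_k^\top(X_kX_k^\top)^{-1}.$$
Hence $\|Y_k^+-X_k^+\|\le3\kappa^2\varepsilon/\sqrt n$. By (3),
$$G_k-C(t_k-t_{k-1})=Y_{k-1}^+E_k+(Y_{k-1}^+-X_{k-1}^+)X_k .$$
Every column of this matrix, and so every entry, has norm at most
$$\xi:=5\kappa^2\varepsilon/\sqrt n .$$

**Sorting.** We have $C'(h)=X^+AX^{(h)}$ and $C''(h)=X^+A^2X^{(h)}$. By (5), $\|C'\|_F\le\kappa L$ and $\|C''\|_F\le\kappa L^2$ on $[0,T]$.

Apply Lemma 5.1 with $f=C$, $N=n^2$ and $V=\kappa L$. By Markov's inequality, with probability at least $1-\beta$,
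$$Z(a)\le n\kappa L\eta\sqrt{7L\eta/\beta}. \tag{7}$$
This event does not depend on the errors or the permutations. Assume it from now on.

Put $\Xi=G_2-R-\eta\,C'(a+\eta)$, and split it as
$$\Xi=\big[G_2-C(a+\eta)\big]+\big[C(a)-R\big]+\big[C(a+\eta)-C(a)-\eta C'(a+\eta)\big].$$
The entrywise bound, Lemma 5.1 and Taylor's theorem give
$$\|\Xi\|_F\le4n\xi+Z(a)+\tfrac12\kappa L^2\eta^2. \tag{8}$$

**The first estimate of the generator.** Since $C'(a+\eta)=X_1^+AX_2$,
$$\widehat A=(I+E_1X_1^+)\,A\,(I-E_2Y_2^+)+\eta^{-1}Y_1\Xi Y_2^+ .$$
The first term differs from $A$ by at most $L(3\kappa\varepsilon+2\kappa^2\varepsilon^2)\le4\kappa L\varepsilon$. By (6), the second has norm at most $3\kappa\|\Xi\|_F/\eta$. Substituting (7) and (8), and using $L\eta\le1$ and $3\sqrt7+3/2<10$, we obtain
$$\|\widehat A-A\|\le\frac{64\kappa^3\sqrt n\,\varepsilon}{\eta}+10\kappa^2nL\sqrt{\frac{L\eta}\beta}\le\frac{s}{16\kappa^2T}. \tag{9}$$
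The last step holds because (2) makes each term at most $s/(32\kappa^2T)$.

**Exact matching.** Let $\phi=\max_{0\le t\le T}\|e^{t\widehat A}-e^{tA}\|$. Duhamel's formula reads
$$e^{t\widehat A}-e^{tA}=\int_0^te^{(t-r)A}(\widehat A-A)e^{r\widehat A}\,dr .$$
With (5) and (9), it gives $\phi\le\frac{s}{16\kappa}(\kappa+\phi)$. Hence $\phi\le s/15$.

The $i$th column of $e^{t_k\widehat A}Y_0$ is therefore within $\phi(1+\varepsilon)+\kappa\varepsilon<s/4$ of $x_i^{(t_k)}$. Its distance to the $i$th column of $Y_k$ is below $5s/16$. Its distance to any other column exceeds $11s/16$. Step 5 thus returns the true matching. The margin also shows that the exponentials need only be computed to accuracy $s/16$.

**Regression.** With the columns aligned,
$$\widehat W-e^{aA}=(E_1-e^{aA}E_0)Y_0^+,$$
which has norm at most $2\kappa(1+\kappa)\varepsilon\le4\kappa^2\varepsilon$. In the same way, $\|Y_1Y_2^+-e^{-(a+\eta)A}\|\le4\kappa^2\varepsilon$. Multiplying,
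$$\|\widehat WY_1Y_2^+-e^{-\eta A}\|\le8\kappa^3\varepsilon+16\kappa^4\varepsilon^2\le16\kappa^3\varepsilon\le\tfrac14 .$$
Also $\|e^{-\eta A}-I\|\le e^{1/8}-1<1/4$. The power series for the logarithm is $2$-Lipschitz on the ball of radius $1/2$ about $I$, and it sends $e^{-\eta A}$ to $-\eta A$. Therefore $\|\widetilde A-A\|\le32\kappa^3\varepsilon/\eta$.

**Cost.** Since $d\le n$, the products, pseudoinverses and nearest-neighbor searches take $O(n^2d)$ operations. The sorts take $O(n^2\log n)$. ∎

## B. Proof of Theorem 4.6 (Fixed Schedule)

**Proof idea.** We build a rotation that carries a different block of coordinates through one fixed location at each measurement time. Conjugating it by a permutation of that location changes the snapshots only by relabelling coordinates. The permutation is thereby hidden, and we make it encode a Hamiltonian cycle.

### B.1. A rotation adapted to the schedule

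Let $\operatorname{Rot}(\theta)$ be the rotation of the plane by $\theta$. On $\mathbb R^D$, define
$$U(t)=\bigotimes_{0\le k<l<m}\operatorname{Rot}\!\left(\frac{\pi t}{2(t_l-t_k)}\right)=e^{tA_0}.$$
The generator $A_0$ is skew-symmetric. Since $t_l-t_k\ge(l-k)\ell_m/L$,
$$\|A_0\|\le\sum_{k<l}\frac{\pi}{2(t_l-t_k)}\le L .$$

Let $u$ be the tensor product of copies of $(1,0)^\top$. Then $\langle u,U(t)u\rangle$ is a product of cosines, and it vanishes at each $t=\pm(t_l-t_k)$. Hence the vectors $u_k=U(-t_k)u$, for $0\le k<m$, are orthonormal. Extend them to an orthonormal basis $u_0,\dots,u_{D-1}$, and use this basis as coordinates.

For an integer $q$, let $d=Dq$ and $A=A_0\otimes I_q$. We call $u_j\otimes\mathbb R^q$ *block $j$*. For a $q\times q$ permutation matrix $Q$, let
$$P_k=I+u_ku_k^\top\otimes(Q-I_q).$$
This permutation matrix acts as $Q$ on block $k$ and fixes the other blocks. Because $U(-t_k)u_0=u_k$, we have $e^{-t_kA}P_0e^{t_kA}=P_k$.

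Put $A_Q=P_0AP_0^\top$. It is skew-symmetric, has norm at most $L$, and satisfies
$$e^{t_kA_Q}=e^{t_kA}S_k,\qquad S_k:=P_kP_0^\top. \tag{10}$$
Here $S_0=I$. For $k\ge1$, the matrix $S_k$ acts as $Q^\top$ on block $0$ and as $Q$ on block $k$.

### B.2. Ambiguity

Take $q=2$, let $Q$ be the transposition, and let $X=I_{2D}$. Both $(A,X)$ and $(A_Q,X)$ are admissible by Example 4.3. By (10), both produce the data $Y_k=e^{t_kA}$. The first has matching $\Pi_k=I$, and the second has $\Pi_k=S_k^\top$. These differ for every $k\ge1$. ∎

### B.3. Hardness

We reduce from the Hamiltonian cycle problem for cubic graphs, which is NP-complete (Garey et al., 1976).

**Construction.** Let $H$ be the adjacency matrix of a cubic graph on $q$ vertices, and let $K$ be that of the $q$-cycle. Define the block diagonal matrix $M_k$ whose block $j$ is
$$2(j+1)I_q+\begin{cases}H,&j=k,\\K,&j\ne k.\end{cases}$$
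Put $\lambda=3\varepsilon$, and for a $d\times d$ matrix $M$ let
$$\mathcal X(M)=\tfrac12\,[\,\lambda M+I,\ \ \lambda M-I\,]\in\mathbb R^{d\times2d}.$$
The snapshot $Y_k$ is a rational approximation of $e^{t_kA}\mathcal X(M_k)$, with column errors at most $\varepsilon/20$. Since $D$ is constant, it is computable in polynomial time.

Let $\zeta=\lambda(D+2)$. The bound on $\varepsilon$ gives $\zeta\le3/(80d)$. Every column of $M_k$ has norm at most $2D+2$. Thus the columns of $\mathcal X(M_k)$ lie within $\lambda(D+1)$ of the corresponding vectors $\pm e_i/2$.

**Claim.** A feasible matching exists if and only if the graph is Hamiltonian. Any feasible matching yields a Hamiltonian cycle in polynomial time.

**A cycle gives a feasible matching.** Choose $Q$ so that $QKQ^\top$ is the adjacency matrix of a Hamiltonian cycle of the graph. Every column of $H-QKQ^\top$ then has norm one. Put
$$\bar H=\tfrac12(H+QKQ^\top),\qquad \bar K=Q^\top\bar HQ .$$
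Define $\bar M_k$ as $M_k$ with $\bar H,\bar K$ in place of $H,K$. Every column of $\bar M_k-M_k$ has norm $1/2$, and $S_k\bar M_0S_k^\top=\bar M_k$.

Consider the system $(A_Q,\mathcal X(\bar M_0))$. Its states have norm at most $1/2+\zeta\le1$ and separation at least $1/\sqrt2-2\zeta\ge1/2$. Also
$$\tfrac1n\,\mathcal X(\bar M_0)\mathcal X(\bar M_0)^\top=\tfrac1{4d}\big(I+\lambda^2\bar M_0\bar M_0^\top\big)\succeq\tfrac1{4d}I .$$
The flow is orthogonal, so the system is admissible for every $T$.

By (10), its states at time $t_k$ are the columns of $e^{t_kA}\mathcal X(\bar M_k)$ in some order. These differ from the columns of $Y_k$ by at most $\lambda/4+\varepsilon/20<\varepsilon$. Hence this system produces the data.

**A feasible matching gives a cycle.** Let an admissible system $(B,X')$ witness feasibility. Put $W=e^{-t_1A}e^{t_1B}$. By (5), $\|W\|\le\kappa=2\sqrt d$.

The columns $p_i^\pm$ of $X'$ and the columns $r_i^\pm$ of $WX'\Pi_1$ satisfy
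$$\big\|p_i^\pm-\tfrac12(\lambda M_0e_i\pm e_i)\big\|\le\varepsilon',\qquad \big\|r_i^\pm-\tfrac12(\lambda M_1e_i\pm e_i)\big\|\le\varepsilon', \tag{11}$$
where $\varepsilon'=1.05\,\varepsilon=0.35\,\lambda$. In particular, both $p_i^\pm$ and $r_i^\pm$ lie within $\zeta$ of $\pm e_i/2$.

The map $W$ sends the $p$'s bijectively to the $r$'s, as prescribed by $\Pi_1$. We have $\|Wp_i^++Wp_i^-\|\le2\kappa\zeta$. The sum of two $r$'s with different subscripts has norm at least $1/\sqrt2-2\zeta$, which exceeds $2\kappa\zeta$. So $W$ sends pairs to pairs. Thus $\Pi_1$ determines a permutation $\varphi$ of $[d]$ and signs $\sigma_i$ with
$$Wp_i^\pm=r_{\varphi(i)}^{\pm\sigma_i}. \tag{12}$$

Define $S$ by $Se_i=\sigma_ie_{\varphi(i)}$. Subtracting the two equations in (12) and using (11) gives
$$\|(W-S)e_i\|\le2\varepsilon'(\kappa+1)\le2\kappa\lambda .$$
Hence $\|W-S\|\le2\kappa\lambda\sqrt d=4d\lambda$. Adding the two equations instead, and using $\|p_i^++p_i^-\|\le2\zeta$, gives
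$$\lambda\,\|SM_0e_i-M_1e_{\varphi(i)}\|\le4\varepsilon'+2\zeta\|W-S\|\le(1.4+8d\zeta)\lambda\le1.7\,\lambda .$$
The vector $z_i=SM_0e_i-M_1e_{\varphi(i)}$ has integer entries, so $\|z_i\|^2\le2$.

Let $j(i)$ be the block containing coordinate $i$. Entry $\varphi(i)$ of $z_i$ is
$$2\sigma_i\big(j(i)+1\big)-2\big(j(\varphi(i))+1\big).$$
It is even, so it must vanish. Therefore every $\sigma_i$ equals $1$, and $\varphi$ preserves the blocks.

Now take $i$ in block $0$, where $M_0$ contains $H$ and $M_1$ contains $K$. Then $z_i$ is the difference of two indicator vectors. The first set is the image under $\varphi$ of the three neighbors of $i$ in the graph. The second consists of the two neighbors of $\varphi(i)$ in the cycle. If the sets share $c$ elements, then $\|z_i\|^2=5-2c$, which forces $c=2$. So $\varphi^{-1}$ maps every edge of the cycle to an edge of the graph. This is a Hamiltonian cycle, and the claim follows.

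**Conclusion.** Suppose a polynomial-time algorithm finds a feasible matching under the promise. Run it on these data for its time bound, read off $\varphi$, and check whether a Hamiltonian cycle results. This decides Hamiltonicity. ∎

## C. Proof of Proposition 4.7 (Limits of Any Design)

In each case we draw the system at random and bound the average success probability by $1/2$. Some fixed system then satisfies the same bound.

**Equal gaps.** Let the initial states be the vertices of an equilateral triangle on the unit circle. Rotate them at an angular velocity $\omega$ drawn uniformly from $[-L,L]$. List each later snapshot in lexicographic order.

Condition on the schedule, with common gap $a\ge4/L$. The data determine, and are determined by, $\omega$ modulo $2\pi/(3a)$. Given the data, $\omega$ is uniform on the $k$ points of this residue class in $[-L,L]$, where $k\ge\lfloor3La/\pi\rfloor\ge3$. As $\omega$ runs through these points, $\Pi_1$ cycles through three distinct permutations. The success probability is at most $\lceil k/3\rceil/k\le1/2$.

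**Few schedules, or large noise.** Suppose there are $M$ reference schedules of three snapshots, with gaps at least $4/L$. Suppose every schedule in the design is within $\theta$, in each time, of one of them.

For each reference schedule $j$, Appendix B.2 gives two generators of dimension $16$. Choose between them with an independent fair bit $b_j$. Take the direct sum of the chosen generators, and let $X=I_{16M}$.

Assign the drawn schedule to a nearby reference $j$. Report the cells of summand $j$ at the reference times, ordered as in Appendix B.2. This introduces an error of at most $L\theta$ per cell. Report all other cells exactly. The data are independent of $b_j$, while $\Pi_1$ determines $b_j$. The success probability is therefore at most $1/2$.

For case 2, use the schedules of the design as references and take $\theta=0$. For case 3, divide $[0,T]^2$ into $r^2$ equal squares. Choose a reference $(t_1,t_2)$ in each square that contains a schedule with gaps at least $4/L$. Then $\theta=T/r=4T/\sqrt n$. In both cases, repeat a reference if fewer than the stated number are needed. ∎

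## D. Proofs for Destructive Measurements

**Proof of Corollary 6.1.** Condition on the schedule, and fix a type and a snapshot. By Chebyshev's inequality, fewer than $Np/2$ cells of that type are sampled with probability at most $4/(Np)$. Given at least that many, their mean is farther than $\varepsilon$ from the true mean with probability at most $2\sigma^2/(Np\varepsilon^2)$.

A union bound over the $3n$ pairs of a type and a snapshot shows that the means satisfy (1) with probability at least $1-\beta$. Now apply Theorem 4.5. ∎

**Proof of Corollary 6.2.** We use the symmetric, square case of Theorem 2.3 of Bhaskara et al. (2014), in the following form.

> Let $\mathcal T=\sum_{i=1}^dx_i^{\otimes3}$, where $\|x_i\|\le1$ and $[x_1,\dots,x_d]$ has least singular value at least $1/\kappa$. There are a polynomial $P$ and a randomized polynomial-time algorithm with this property. Given a tensor within $\varepsilon_1/P(d,\kappa)$ of $\mathcal T$ in each entry, where $\varepsilon_1<1$, it returns with high probability all the terms $x_i^{\otimes3}$, in some order, each to within $\varepsilon_1$.

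Enlarging $P$ lets us measure the output error in Frobenius norm and take the failure probability below $0.01$.

The measurement $y_t$ equals $e^{tA}z_0$ plus an independent Gaussian vector. Its third central moment is therefore
$$\mathcal T_t=\sum_{i=1}^d\big(x_i^{(t)}\big)^{\otimes3}.$$
For three independent cells from one snapshot, put $w=2y-y'-y''$. Then $\mathbb Ew^{\otimes3}=6\mathcal T_t$ and $\mathbb E\|w\|^6\le(4\mu)^6$. Averaging $w^{\otimes3}/6$ over $N/3$ disjoint triples estimates $\mathcal T_t$ with root-mean-square Frobenius error at most $19\mu^3/\sqrt N$. Hence $N=\operatorname{poly}(d,\kappa,\mu,1/\varepsilon_1)$ meets the accuracy required above with probability at least $0.99$ in each snapshot.

Contract two indices of a returned term. This gives a vector $v$ within $\sqrt d\,\varepsilon_1$ of $\|x\|^2x$, where $x$ is the corresponding state and $\|x\|\ge1/\kappa$. The map $v\mapsto v/\|v\|^{2/3}$ sends $\|x\|^2x$ to $x$. Its derivative has norm $\|v\|^{-2/3}$, so it is $2\kappa^2$-Lipschitz within distance $\kappa^{-3}/2$ of that point.

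Because $n=d$, the separation condition holds with $s=1/\kappa$. Use the design of Theorem 4.5 with this $s$ and $\beta=0.01$, and set
$$\varepsilon=\min\Big\{\varepsilon_\star,\ \frac{\rho L\eta}{32\kappa^3}\Big\},\qquad \varepsilon_1=\frac{\varepsilon}{2\kappa^2\sqrt d}.$$
Both are inverse polynomial in $d,\kappa,LT$ and $1/\rho$, and $\sqrt d\,\varepsilon_1\le\kappa^{-3}/2$. The recovered vectors then satisfy (1), so Theorem 4.5 gives $\|\widetilde A-A\|\le\rho L$. The total failure probability is at most $0.07$. ∎
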